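# LAN at rate $\sqrt{NT}$ from a single spike train in an oscillating mean field system of neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ leaky integrate-and-fire neurons with reset, in mean field interaction. Their spiking rate is smooth, bounded above and below, and depends on an unknown parameter. We assume that the limit equation has a linearly stable periodic solution, and start the system on it at a random phase. Only the spike times of one neuron on $[0,T]$ are observed, with $1\ll T\ll N$. We prove local asymptotic normality (LAN) and compute the Fisher information. The information on the frequency of the oscillation passes from order $T^3$ to order $NT$ as $T$ crosses $\sqrt N$, according to an explicit formula. Hence, for $\sqrt N\ll T\ll N$ and a scalar parameter that moves the frequency to first order, one spike train retains a positive fraction of the information in all $N$ membrane potentials. We identify this fraction and show that it comes arbitrarily close to one for some models with two-dimensional neurons. In the same regime, counting cycles attains the local asymptotic minimax bound.

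**AMS Classification 2020:** 62F12, 62B15, 60G55 (primary); 60K35, 92B25 (secondary).

## 1. Introduction

Interacting point processes with reset are a standard description of a homogeneous population of neurons, and their large population limit is a McKean–Vlasov equation [5]. Duarte, Loukianova and Velleret [7] studied the estimation of a parameter $\theta$ of the spiking rate in such a system. Observing all $N$ membrane potentials on a fixed time interval, they proved the LAN property at rate $\sqrt N$ and expressed the Fisher information through the limit equation. See [6] for the nonparametric problem and [4] for diffusions.

An extracellular electrode provides much less: the spike times of one or a few neurons, over a long period. We ask how much information survives in such a recording. One spike train on $[0,T]$ contains about $T$ of the $NT$ spikes of the network, which suggests that a fraction $1/N$ survives.

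We show that the fraction can be of order one when the population oscillates. Suppose that the system starts on a linearly stable periodic solution of the limit equation, with frequency $\omega_\theta$, and that $1\ll T\ll N$. Then one spike train satisfies the LAN property, and its information on the frequency is

$$\mathcal J_N=\frac{NT}{\sigma^2}\Big(1-\frac{\tanh\kappa}{\kappa}\Big),\qquad \kappa=\frac{\sigma T}{2}\sqrt{\frac JN}. \tag{1.1}$$

Here $\sigma^2/N$ is the diffusion constant of the collective phase, and $J$ is the information on this phase that one neuron delivers per unit time. Thus $\mathcal J_N\sim JT^3/12$ for $T\ll\sqrt N$, and $\mathcal J_N\sim NT/\sigma^2$ for $T\gg\sqrt N$. The latter is the order of the information under complete observation.

The population acts as a clock whose speed depends on $\theta$ and which drifts by only $\sqrt{T/N}$ cycles in time $T$. One neuron suffices to read this clock to within $N^{-1/4}$ cycles, a negligible error when $T\gg\sqrt N$. The difficulty is to obtain the exact likelihood expansion, since the likelihood is an integral over $N-1$ hidden interacting neurons. We first replace the hidden network by one Brownian phase, with an error $O(\sqrt{T/N})$ in total variation. We then shift this phase so that the joint likelihood ratio of the phase and the spikes becomes asymptotically observable.

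Estimation from a few particles of a mean field system is studied in [17], under a contraction assumption that excludes oscillations. The order $T^3$ is classical for exactly periodic signals [11, 19, 10]; see [16] for a recent semiparametric result. Cramér–Rao bounds under a prescribed phase noise appear in communication theory [1], and the stability of LAN under loss of information is the subject of [13].

Periodic solutions of the neuron model were constructed in [3]. Phase diffusion near a stable cycle is established, in the sense of weak convergence, in [9] and, for mean field diffusions, in [14]. We borrow from these two works the scheme of correcting the phase at regular times. The phase response of a spiking population is computed by an adjoint method in [8]. The closest statistical phenomenon we know of is reported in [20], where one tagged trajectory of a feedback-controlled network at a critical point has extensive information. Our result requires no tuning of $\theta$ to a critical value.

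Section 2 gives the model and the results, and Section 3 illustrates them on two families of networks. Section 4 contains auxiliary results. The LAN property is proved in Section 5, and the estimator is studied in Section 6.

## 2. Model, assumptions and main results

### 2.1. Finite system

The state of a neuron lies in $\mathbb R^p$. The case $p=1$ is the model of [7] with affine drift and reset to zero, while $p>1$ allows synaptic or resonant variables. Let $\pi^j$ be independent Poisson measures on $\mathbb R_+\times\mathbb R_+\times\mathbb R^p$ with intensity $dt\,dl\,\nu(du)$, where $\nu$ is a probability measure with mean $m$. We consider

$$dX^i_t=b(X^i_t)\,dt-X^i_{t-}\,dZ^i_t+\frac1N\sum_{j\ne i}\int u\,Z^j(dt,du),\qquad 1\le i\le N, \tag{2.1}$$

where $Z^j(dt,du)=\int_l\mathbf 1_{\{l\le f_\theta(X^j_{t-})\}}\pi^j(dt,dl,du)$ and $Z^j_t=Z^j([0,t]\times\mathbb R^p)$. The compensated version of $Z^j$ is written $\widetilde Z^j$. The parameter ranges over a neighbourhood of $\theta^*\in\mathbb R^d$.

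**Assumption 1.**

1. $b(x)=\beta-Ax$, and the eigenvalues of $A$ have positive real parts.
2. $\nu$ has bounded support.
3. $(\theta,x)\mapsto f_\theta(x)$ is smooth with bounded derivatives, and $0<f_-\le f_\theta\le f_+$.

After a linear change of coordinates, $|e^{-At}|\le e^{-\alpha t}$ for some $\alpha>0$. Put $\varrho=\alpha^{-1}\sup_{\theta,x}|\beta+mf_\theta(x)|$, and let $B$ be the closed ball of centre $0$ and radius $\varrho+2$. We write $\mathcal C^k$ for $C^k(B)$ modulo constants, with norm $[g]_k=\max_{1\le j\le k}\sup_B|\nabla^jg|$ and dual norm $\|\cdot\|_k$.

### 2.2. Limit system

The limit equation is

$$\frac d{dt}\mu_t(g)=\mu_t\big[(b+m\mu_t(f_\theta))\cdot\nabla g+f_\theta\,(g(0)-g)\big]. \tag{2.2}$$

A *rhythm* is a solution $\mu_t=\gamma_{\omega t}$ in probability measures on $B$, where $\omega>0$ and $s\mapsto\gamma_s$ has minimal period one. We call $s\in\mathbb T=\mathbb R/\mathbb Z$ the phase, and put $r(s)=\gamma_s(f)$ and $\gamma_s'=\partial_s\gamma_s$. The index $\theta$ is omitted when convenient.

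The *age* of a neuron is the time since its last spike. At phase $s$, a neuron of age $a$ has state and spiking rate

$$x(s,a)=\int_0^ae^{-Av}\big(\beta+mr(s-\omega v)\big)dv,\qquad \lambda(s,a)=f(x(s,a)). \tag{2.3}$$

Decomposing over the last spike gives $\gamma_s=\int_0^\infty q(s,a)\delta_{x(s,a)}da$, with age density

$$q(s,a)=r(s-\omega a)\exp\Big(-\int_0^a\lambda(s-\omega(a-v),v)\,dv\Big). \tag{2.4}$$

In particular, $r$ has minimal period one.

The generator of one neuron and the linearization of (2.2) are

$$\mathcal A_sg=(b+mr(s))\cdot\nabla g+f\,(g(0)-g),\qquad \mathcal L_sg=\mathcal A_sg+\gamma_s(m\cdot\nabla g)\,f .$$

For $s\le s'$, let $U_{s,s'}$ solve $\omega\partial_sU_{s,s'}=-\mathcal L_sU_{s,s'}$ with $U_{s',s'}=\mathrm{Id}$; it is constructed in (4.3). A rhythm is *linearly stable* if $1$ is an algebraically simple eigenvalue of $U_{0,1}$ on $\mathcal C^1$ and all other eigenvalues have modulus less than one.

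**Assumption 2.** At $\theta^*$, equation (2.2) has a linearly stable rhythm.

There is then a unique periodic family $z_s$ with $U_{s,s'}z_{s'}=z_s$ and $\gamma_s'(z_s)=1$. Define

$$\zeta(s,x,u)=z_s(0)-z_s(x)+u\cdot\gamma_s(\nabla z_s),$$

$$\mathsf S(ds,dx,du)=f(x)\,ds\,\gamma_s(dx)\,\nu(du),\qquad \sigma^2=\int\zeta^2\,d\mathsf S,$$

where $s$ ranges over $\mathbb T$. To first order, a spike of weight $u$ emitted from state $x$ at phase $s$ advances the rhythm by $\zeta/N$.

For functions of $(s,a)$, put

$$\mathcal M(F)=\int_{\mathbb T}\int_0^\infty Fq\,da\,ds,\qquad \langle F,F'\rangle=\mathcal M(FF'\lambda).$$

Finally, let $G_0=\partial_s\log\lambda$ and $J=\langle G_0,G_0\rangle$.

**Proposition 2.1.** *Under Assumptions 1 and 2, the rhythm extends to a family of linearly stable rhythms indexed by a closed ball $\Theta$ around $\theta^*$, such that $\theta\mapsto(\omega_\theta,r_\theta)\in\mathbb R\times C^2(\mathbb T)$ is smooth. Moreover $J_{\theta^*}>0$, $\inf_\Theta\sigma_\theta>0$ and $|\sigma_\theta-\sigma_{\theta^*}|\le C|\theta-\theta^*|$.*

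### 2.3. Main results

Assumptions 1 and 2 are in force throughout this section. The recording starts at an arbitrary moment of the oscillation: $\psi_0$ is uniform on $\mathbb T$ and, given $\psi_0$, the $X^i_0$ are independent with law $\gamma^\theta_{\psi_0}$. We observe only $Z=(Z^1_t)_{t\le T}$, and denote its law by $\mathbb P^N_\theta$.

The *reduced model* consists of a hidden phase

$$\psi_t=\psi_0+\omega_\theta t+\sigma_\theta N^{-1/2}W_t, \tag{2.5}$$

where $W$ is a Brownian motion, and a spike train $Z$ with intensity $\lambda_\theta(\psi_t,a_{t-})$. Here $a_t$ is the age, and $a_0$ has density $q_\theta(\psi_0,\cdot)$. Let $\mathbb Q^N_\theta$ be the law of this spike train on $[0,T]$.

**Theorem 2.2.** *For $1\le T\le N$,*
$$\sup_{\theta\in\Theta}\|\mathbb P^N_\theta-\mathbb Q^N_\theta\|_{\rm TV}\le C\sqrt{T/N}.$$

In the following statements, quantities without an index $\theta$ are evaluated at $\theta^*$, and $\dot\omega$, $\dot f$ are gradients in $\theta$. Put

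$$G=\nabla_\theta\log\lambda_\theta,\qquad \mathsf c=\langle G,G_0\rangle/J,\qquad G^\perp=G-\mathsf c\,G_0,\qquad I^\perp=\langle G^\perp,(G^\perp)^{\mathsf T}\rangle,$$

and define $\mathcal J_N$ by (1.1).

**Theorem 2.3 (LAN).** *Let $T\to\infty$ and $T/N\to0$. There are statistics $(\Delta^0_N,\Delta_N)$, converging in law under $\mathbb P^N_{\theta^*}$ to $\mathcal N(0,1)\otimes\mathcal N(0,I^\perp)$, with the following property. For every sequence $\theta_N$ such that*
$$h^0_N=\sqrt{\mathcal J_N}\,(\omega_{\theta_N}-\omega_{\theta^*})\quad\text{and}\quad h_N=\sqrt T\,(\theta_N-\theta^*)$$
*are bounded,*

$$\log\frac{d\mathbb P^N_{\theta_N}}{d\mathbb P^N_{\theta^*}}=h^0_N\Delta^0_N-\tfrac12(h_N^0)^2+h_N^{\mathsf T}\Delta_N-\tfrac12h_N^{\mathsf T}I^\perp h_N+o_{\mathbb P^N_{\theta^*}}(1). \tag{2.6}$$

If $\dot\omega\neq0$, the frequency can serve as one coordinate of the parameter. Then (2.6) is the LAN property at rate $\sqrt{\mathcal J_N}$ in this coordinate and $\sqrt T$ in the others. For $d=1$ the Fisher information is $\dot\omega^2\mathcal J_N$.

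Restricting (2.6) to a line along which the frequency has nonzero derivative, the Hájek–Le Cam theorem [18, Theorem 3.11.5] gives the following bound.

**Corollary 2.4.** *Let $1\ll T\ll N$ and $\dot\omega\ne0$. For all estimators $\check\omega_N$ and every bounded continuous subconvex loss $\mathsf w$,*
$$\lim_{R\to\infty}\liminf_{N\to\infty}\sup_{\sqrt{\mathcal J_N}|\theta-\theta^*|\le R}\mathbb E_\theta\,\mathsf w\big(\sqrt{\mathcal J_N}(\check\omega_N-\omega_\theta)\big)\ge\int\mathsf w\,d\mathcal N(0,1).$$

We now define an estimator. Let $\hat r_n=\int_{\mathbb T}r(s)e^{-2\pi ins}ds$. Fix $n\ge1$ with $\hat r_n\neq0$, and $\omega_-<\omega_{\theta^*}<\omega_+$ with $n\omega_+<(n+1)\omega_-$. For a window length $\ell$, set

$$F_{j,n}(w)=\frac1\ell\int_{j\ell}^{(j+1)\ell}e^{-2\pi inwt}\,dZ_t .$$

Take $\ell=\sqrt N$ and $j^*=\lfloor T/\ell\rfloor-1$. Let $\tilde\omega$ maximize $|F_{0,n}|$ over $[\omega_-,\omega_+]\cap N^{-1}\mathbb Z$. The *cycle counting estimator* is

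$$\hat\omega_N=\tilde\omega+\frac1{2\pi n(j^*-1)\ell}\sum_{j=1}^{j^*-1}\operatorname{Arg}\frac{F_{j+1,n}(\tilde\omega)}{F_{j,n}(\tilde\omega)},$$

where $\operatorname{Arg}\in(-\pi,\pi]$ and undefined terms are set to zero.

**Theorem 2.5.** *Let $\sqrt N\ll T\ll N$. For every $\theta_N\to\theta^*$, under $\mathbb P^N_{\theta_N}$,*
$$\sqrt{NT}\,(\hat\omega_N-\omega_{\theta_N})\xrightarrow{\ \mathcal L\ }\mathcal N(0,\sigma^2).$$
*If $\dot\omega\ne0$, then $\hat\omega_N$ attains the bound of Corollary 2.4. If also $d=1$, inverting $\theta\mapsto\omega_\theta$ near $\theta^*$ gives an efficient estimator of $\theta$, with rate $\sqrt{NT}$ and variance $\sigma^2/\dot\omega^2$.*

When the whole network is observed, the likelihood given the initial state is the one used in [7]. Its Fisher information is
$$\mathcal I_N^{\rm all}=\sum_{i=1}^N\mathbb E\int_0^T(\dot f^{\otimes2}/f)(X^i_t)\,dt .$$

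**Theorem 2.6.** *One has $\dot\omega=\int(\dot f/f)\,\zeta\,d\mathsf S$. If $d=1$, $\dot\omega\neq0$ and $\sqrt N\ll T\ll N$, then*

$$\frac{\dot\omega^2\mathcal J_N}{\mathcal I_N^{\rm all}}\longrightarrow\mathsf e:=\frac{\big(\int(\dot f/f)\,\zeta\,d\mathsf S\big)^2}{\int(\dot f/f)^2d\mathsf S\;\int\zeta^2d\mathsf S}\in(0,1].$$

The fraction retained by one spike train is therefore the squared cosine of the angle between the score $\dot f/f$ and the phase response $\zeta$.

**Remark 2.7.** We do not treat $T$ of order $N$ or larger. In view of [14], a finite-size frequency shift of order $1/N$ should then no longer be negligible against the statistical error.

## 3. Illustration on two families of networks

**Proposition 3.1.**

*(a) For every $\eta>0$ there is a model with $p=2$ and $d=1$ that satisfies Assumptions 1 and 2, with $\dot\omega\ne0$ and $\mathsf e>1-\eta$.*

*(b) There is a model with $p=d=1$ that satisfies Assumptions 1 and 2, with $\dot\omega\ne0$.*

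Both families come from the equation

$$\frac d{dt}\mu_t(g)=\mu_t\big[(b+m\mu_t(H_\theta))\cdot\nabla g+(c_0+\varepsilon H_\theta)(g(0)-g)\big], \tag{3.1}$$

where $c_0\ge0$ and $H_\theta$ is smooth and bounded with bounded derivatives. For $\varepsilon>0$, this is (2.2) for the network with rate $f=c_0+\varepsilon H_\theta$, drift $b-mc_0/\varepsilon$ and deterministic weight $m/\varepsilon$.

For (3.1) we write $r(s)=\gamma_s(H_\theta)$ and $\mathcal L_sg=\mathcal A_sg+\gamma_s(m\cdot\nabla g)H_\theta$. Modulo constants, this is the linearization for the network, and it still makes sense at $\varepsilon=0$. The ball $B$ does not depend on $\varepsilon$. By Lemma 4.1 below, a linearly stable rhythm at $\varepsilon=0$ persists for small $\varepsilon>0$. We also use that the propagator $P_{0,1}$ of $\mathcal A$ has spectral radius less than one, which is (4.2).

**Proof of (a).** Take $c_0=0$, so that neurons fire rarely compared with the rhythm, as in the sparse oscillations of [2]. For $x=(v,w)$, let
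$$b(x)=(-2-v-w,\;v),\qquad m=(1,0),\qquad H(x)=2+\tau\arctan v.$$
The equation $dy/dt=b(y)+mH(y)$ reads $v''+(1-\tau/(1+v^2))v'+v=0$. It has a supercritical Hopf bifurcation at $\tau=1$ (see [15] for this standard criterion). For $\tau$ slightly above $1$ we get a hyperbolic attracting cycle $y(s)$, and $\gamma_s=\delta_{y(s)}$ is a rhythm at $\varepsilon=0$.

If $g_s=U_{s,1}g$, then $\nabla g_s(y(s))$ solves the adjoint variational equation of the cycle. Hence the subspace $\{\nabla g(y(0))=0\}$ is invariant, and $U_{0,1}=P_{0,1}$ on it. On the quotient, $U_{0,1}$ is the transposed Floquet matrix. The rhythm is therefore linearly stable.

The function $\mathcal Z(s)=m\cdot\nabla z_s(y(s))$ is not identically zero, by Lemma 4.1(d). The cycle is an embedded curve, so there is a smooth compactly supported $g$ with $g(y(s))=\mathcal Z(s)$. Take $H_\theta=He^{\theta g}$ and $\theta^*=0$. For the corresponding network, $\dot f/f=g$.

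As $\varepsilon\to0$, Lemma 4.1 gives $\varepsilon\zeta\to\mathcal Z(s)$ uniformly. The $(s,x)$-marginal of $\mathsf S/\varepsilon$ converges to $H(y(s))\,ds\,\delta_{y(s)}(dx)$. Hence $\mathsf e\to1$. ∎

**Proof of (b).** Take $b(x)=-x$, $m=1$, $c_0=\delta^5$ and, at first, the polynomial

$$H_\theta(x)=(1+c_0)x+\tfrac\theta4-\tfrac\delta3+\big(\tau-\tfrac{4\theta}3\big)(x-1)-\delta^{-4}(x-1)^3-\theta\delta^{-5}(x-1)^4 .$$

At $\varepsilon=0$, the mean $M$ and the central moments $K_2,K_3,K_4$ satisfy a closed system, with $K_1=0$:
$$M'=\mu(H_\theta)-(1+c_0)M,\qquad K_k'=-(k+c_0)K_k+c_0\big[(-M)^k+kMK_{k-1}\big].$$
Substitute $M=1+\delta^2v$ and $K_k=\delta^5\big((-1)^k/k+\delta^2w_k\big)$. With polynomial remainders, we obtain
$$v'=\tau v-v^3-\theta w_4+O(\delta),\qquad w_k'=k\big((-1)^kv-w_k\big)+O(\delta).$$

At $\delta=0$, the variables $w_2,w_3$ are stable and do not act on the others, and
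$$v''+(4-\tau+3v^2)v'+4(\theta-\tau)v+4v^3=0.$$
For $\theta\in[5,6]$, this equation has a supercritical Hopf bifurcation at $\tau=4$, with frequency $\sqrt{\theta-4}/\pi$. Fix $\tau$ slightly above $4$, then $\delta$ small. The moment system has a hyperbolic attracting cycle whose frequency is not constant in $\theta$. Choose $\theta^*$ where its derivative is nonzero.

Let $r$ be the value of $\mu(H_{\theta^*})$ along this cycle, and $B_0=\{|x|\le1+\sup|r|\}$. Modify $H_\theta$ outside $B_0$ to make it smooth and compactly supported. The periodic law of a neuron with input $r$ lives in $B_0$. It has the moments of the cycle, because for given input the raw moments solve a stable triangular system. It is thus a rhythm.

Let $\mathcal V_0\subset\mathcal V_4\subset\mathcal C^1$ consist of the functions that are, on $B_0$, respectively constant and polynomial of degree at most four. Both subspaces are invariant. We have $U_{0,1}=P_{0,1}$ on $\mathcal V_0$ and on $\mathcal C^1/\mathcal V_4$. On $\mathcal V_4/\mathcal V_0$, the operator $U_{0,1}$ is the transposed Floquet matrix. So the rhythm is linearly stable. By Lemma 4.1, stability and $\dot\omega\ne0$ persist for small $\varepsilon>0$. ∎

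## 4. Auxiliary results

We write $V=O_*(\epsilon)$ if $\|V\|_{L^j}\le C_j\epsilon$ for every finite $j$. Constants do not depend on $N$, $T$ or $\theta\in\Theta$.

### 4.1. Persistence of the rhythm

We work with (3.1), which contains (2.2) as the case $c_0=0$, $\varepsilon=1$. Let $\vartheta=(\varepsilon,\theta)$. At the base point $\vartheta_0$ we assume either that $\inf f>0$, or that $c_0=\varepsilon=0$ and $\inf H>0$.

**Lemma 4.1.** *Suppose that there is a linearly stable rhythm at $\vartheta_0$, and fix $k\geq2$. It extends to a family of linearly stable rhythms, for $\vartheta$ near $\vartheta_0$ with $\varepsilon\ge0$, with the following properties.*

*(a) The map $\vartheta\mapsto(\omega,r)\in\mathbb R\times C^2(\mathbb T)$ is smooth.*

*(b) The functions $z_s$ are smooth and, uniformly in $\vartheta$,*
$$[U_{s,s'}g-\gamma'_{s'}(g)z_s]_k\le Ce^{-c(s'-s)}[g]_k. \tag{4.1}$$

*(c) $[z_s^\vartheta-z_s^{\vartheta_0}]_k\le C|\vartheta-\vartheta_0|$.*

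*(d) The function $s\mapsto\gamma_s(m\cdot\nabla z_s)$ is not identically zero.*

**Proof.** *Step 1: one neuron.* Let $P_{s,s'}$ be the Markov propagator of $\omega^{-1}\mathcal A$. We claim that, for every $j\geq1$ and uniformly over nearby rhythms,
$$[P_{s,s'}g]_j\le Ce^{-c(s'-s)}[g]_j. \tag{4.2}$$

The flow $\Phi_v$ between spikes is affine with linear part $e^{-Av}$, so it contracts $[\cdot]_j$ at rate $\alpha$. If $c_0=0$ and $\varepsilon$ is small, the jump part of $\mathcal A$ has small norm on $\mathcal C^j$, and Grönwall's lemma gives (4.2).

Suppose now that $f\geq f_->0$. Put $t=(s'-s)/\omega$ and $\Sigma_v(x)=\exp(-\int_0^vf(\Phi_wx)dw)$. Conditioning on the first spike,
$$P_{s,s'}g=\Sigma_t\,g\circ\Phi_t-\int_0^tP_{s+\omega v,s'}g(0)\,\partial_v\Sigma_v\,dv .$$
The functions $\Sigma_v$, $\partial_v\Sigma_v$ and their $x$-derivatives are $O(e^{-f_-v})$. Two copies of the neuron coalesce at rate at least $f_-$. With the normalization $\gamma_{s'}(g)=0$, this gives $|P_{s+\omega v,s'}g(0)|\le Ce^{-f_-(t-v)}[g]_1$, and (4.2) follows.

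*Step 2: the base point.* The operator $\mathcal L-\mathcal A$ is bounded and of rank one on each $\mathcal C^j$. Thus $U$ is given by the Volterra equation

$$U_{s,s'}g=P_{s,s'}g+\frac1\omega\int_s^{s'}\gamma_v(m\cdot\nabla P_{v,s'}g)\,U_{s,v}H\,dv. \tag{4.3}$$

The difference $U-P$ maps $\mathcal C^1$ boundedly into every $\mathcal C^j$, so it is compact on each of them. By (4.2), $U_{0,1}$ has essential spectral radius less than one.

For $|\xi|\ge1$, the operator $\xi-P_{0,1}$ is invertible on each $\mathcal C^j$. Hence generalized eigenfunctions of $U_{0,1}$ for such $\xi$ are smooth, and linear stability does not depend on $j$. Differentiating the equation in $s$ gives $\gamma_s'U_{s,s'}=\gamma'_{s'}$. Therefore $U_{0,n}=U_{0,1}^n$ converges exponentially to a projection $\Pi g=\gamma_0'(g)z_0$. Setting $z_s=U_{s,n}z_0$ for integers $n\ge s$ gives (4.1) at $\vartheta_0$.

*Step 3: existence.* Let $(\vartheta,\omega,r)$ be arbitrary near the base point. Define $x$ by (2.3) and put $y(s)=x(s,\infty)$. Define $q$ by (2.4), with the prefactor $r$ replaced by $c_0+\varepsilon r$. Set

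$$\gamma_s(g)=g(y(s))+\int_0^\infty q(s,a)\big[g(x(s,a))-g(y(s))\big]da .$$

Since $x(s,a)-y(s)=-e^{-Aa}y(s-\omega a)$, the integral converges even for small negative $\varepsilon$. Applying $\omega\partial_s+\partial_a$ under the integral gives

$$\omega\partial_s\gamma_s(g)=\gamma_s(\mathcal A_sg)+\varepsilon\big(r(s)-\gamma_s(H)\big)\big(g(0)-g(y(s))\big). \tag{4.4}$$

Zeros of $\mathcal E(\vartheta,\omega,r)=r-\gamma_\cdot(H)$ therefore solve (3.1). They are probability measures. This is clear if $f\equiv0$. Otherwise $q\geq0$, and $\iota=1-\int q\,da$ is a periodic solution of $\omega\iota'=-f(y)\iota$, hence zero.

The base function $r_0$ is smooth, by repeated differentiation of the equation. After rescaling the integration variables by $\omega$, the frequency no longer occurs in the argument of $r$. Thus $\mathcal E$ is smooth with values in $C^2(\mathbb T)$. Its derivative in $r$ is the identity minus a compact operator, because in $\gamma(H)$ the increment of $r$ enters only through integrals over its translates. Consequently $(\omega,r)\mapsto(\int rr_0',\mathcal E)$ has a Fredholm derivative of index zero.

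Let $(\omega_1,r_1)$ belong to its kernel, and let $\eta_s$ be the corresponding derivative of $\gamma_s$. Then $\eta_s(H)=r_1(s)$, and (4.4) gives
$$\omega\partial_s\eta_s(g)+\omega_1\gamma_s'(g)=\eta_s(\mathcal L_sg).$$
Testing against $z_s$ and integrating over a period gives $\omega_1=0$. Periodicity and (4.1) then force $\eta=c\gamma'$, so $r_1=cr_0'$. The condition $\int r_1r_0'=0$ gives $c=0$.

The implicit function theorem now yields (a). The minimal period remains one, because finitely many nonzero Fourier coefficients of $r_0$ with coprime indices remain nonzero.

*Step 4: uniformity.* On bounded intervals, variation of constants gives
$$[(U^\vartheta-U^{\vartheta_0})g]_j+[(P^\vartheta-P^{\vartheta_0})g]_j\le C|\vartheta-\vartheta_0|\,[g]_{j+1}. \tag{4.5}$$
By (4.3) and (4.5), $U_{0,n}^\vartheta-P_{0,n}^\vartheta$ is continuous at $\vartheta_0$ in the operator norm of $\mathcal C^k$, since $k\ge2$. Choose $n$ large, then $\vartheta$ close to $\vartheta_0$. By (4.2), $U_{0,n}^\vartheta$ is then as close to $\Pi$ as we wish.

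Its spectrum thus consists of one simple eigenvalue and a part inside $\{|\xi|<1/2\}$, with uniform resolvent bounds on $|\xi|=1/2$. As $(\gamma^\vartheta_0)'$ is a nonzero left fixed vector of $U_{0,1}^\vartheta$, the corresponding eigenvalue of $U^\vartheta_{0,1}$ is $1$. This proves linear stability and (b).

Next, $(\mathrm{Id}-U_{0,1}^\vartheta)z_0^{\vartheta_0}=O(|\vartheta-\vartheta_0|)$ in $\mathcal C^k$, by (4.5). The operator $\mathrm{Id}-U_{0,1}^\vartheta$ has a uniformly bounded inverse on the kernel of $(\gamma_0^\vartheta)'$, and $(\gamma^\vartheta_0)'(z_0^{\vartheta_0})=1+O(|\vartheta-\vartheta_0|)$. This gives (c) at $s=0$, and (4.5) extends it to all $s$.

If (d) failed, we would have $z_0=P_{0,1}z_0$, contradicting (4.2). ∎

**Proof of Proposition 2.1.** Apply Lemma 4.1 with $k=p+4$. It gives the family and $|\sigma_\theta^2-\sigma^2|\le C|\theta-\theta^*|$.

If $\sigma=0$, then for almost every $s$ the function $\int\zeta(s,\cdot,u)\nu(du)$ vanishes on the support of $\gamma_s$. This support contains $0$, where the function equals $\gamma_s(m\cdot\nabla z_s)$. This contradicts (d).

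If $J=0$, then $\lambda$ does not depend on $s$. The age process is then time homogeneous and converges in law, so $r$ is constant, a contradiction. ∎

### 4.2. The phase of the finite system

Consider $N'\in\{N-1,N\}$ neurons with weights $u/N$, started as in Section 2.3. After each jump, project all states onto $B$. Let $\mu_t^N$ be the empirical measure. Let $Y_t=N^{-1}\sum_i\int_0^t\int u\,Z^i(dv,du)$ be the total input, and $\widetilde Y$ its compensated version. Fix $k=p+3$.

**Proposition 4.2.** *There are a time step $L$, with $\omega L$ a fixed integer, and an adapted process $\psi$ starting from $\psi_0$, with slope $\omega$ between the times $t_j=jL$ and jumps $\chi_j$ at these times, such that the following hold up to time $2N$. Put $\eta_t=\mu^N_t-\gamma_{\psi_t}$.*

1. *The projection acts with probability $O(1/N)$.*
2. *$\|\eta_t\|_k$ and $\chi_j$ are $O_*(N^{-1/2})$.*
3. *$\chi_j=N^{-1/2}(\mathsf m_j+\mathsf a_j)$, where*
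$$\mathsf m_j=\frac1{\sqrt N}\sum_i\int_{t_{j-1}}^{t_j}\!\int\zeta(\psi_{v-},X^i_{v-},u)\,\widetilde Z^i(dv,du),$$
*$\|\mathsf a_1\|_{L^2}\le C$, and $\|\mathsf a_j\|_{L^2}\le CN^{-1/2}$ for $j\ge2$.*

**Proof.** Define the jumps recursively by $\chi_j=\eta_{t_j-}(z_{\psi_{t_j-}})$. The step $L$ is chosen below.

*Noise.* Let $M(g)$ be the compensated sum of the jumps of $\mu^N(g)$. These jumps are at most $C[g]_1/N$ and occur at rate at most $Nf_+$. By the Burkholder–Davis–Gundy inequality, the oscillation of $M(g)$ on one step is $O_*([g]_1N^{-1/2})$.

A function of $C^{p+2}(B)$ has a periodic extension with Fourier coefficients $O(|n|^{-p-2})$. Summing over the modes $n\in\mathbb Z^p$, we obtain

$$\xi_j:=\frac1N+\sup_{t\in[t_{j-1},t_j]}\Big(\|M_t-M_{t_{j-1}}\|_{k-1}+|\widetilde Y_t-\widetilde Y_{t_{j-1}}|\Big)=O_*(N^{-1/2}).$$

In the same way, $\xi_0:=\|\eta_0\|_k=O_*(N^{-1/2})$.

Let $\Omega_0$ be the event that $\xi_j\le N^{-1/4}$ for all $t_j\le 2N+L$. The probability of its complement decays faster than any power of $N$. Between its own spikes, a neuron is driven by
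$$\big(\beta+m\mu^N(f)+O(1/N)\big)dt+d\widetilde Y.$$
Hence $|X^i_t|\le\varrho+CN^{-1/4}$ on $\Omega_0$, which proves assertion 1.

*Linearization.* While all states have norm at most $\varrho+1$, a spike of neuron $i$ with weight $u$ changes $\mu^N(g)$ by

$$\frac1{N'}\Big(g(0)-g(X^i)+u\cdot\mu^N(\nabla g)+O([g]_2/N)\Big). \tag{4.6}$$

Subtract the equation for $\gamma$. On $\Omega_0$, for $t\in[t_{j-1},t_j)$ and $g_v=U_{\psi_v,\psi_t}g$, this gives

$$\eta_t(g)=\eta_{t_{j-1}}(g_{t_{j-1}})+\int_{t_{j-1}}^t\eta_v(f)\,\eta_v(m\cdot\nabla g_v)\,dv+\int_{t_{j-1}}^tdM_v(g_v)+O\Big(\frac{[g]_k}N\Big). \tag{4.7}$$

Since $[\partial_vg_v]_{k-1}\le C[g]_k$, integration by parts bounds the martingale term by $C_L\xi_j[g]_k$. The quadratic integrand is at most $C\|\eta_v\|_k\|\eta_v\|_{k-1}[g]_k$.

The measure $\eta$ has total mass at most $2$ in absolute value. Mollifying test functions at scale $\epsilon$ gives $\|\eta\|_{k-1}\le C(\epsilon+\|\eta\|_k/\epsilon)$, hence $\|\eta\|_{k-1}\le C\|\eta\|_k^{1/2}\le C$. Grönwall's lemma then yields

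$$\sup_{[t_{j-1},t_j)}\|\eta_t\|_k\le C_L\big(\|\eta_{t_{j-1}}\|_k+\xi_j\big). \tag{4.8}$$

*Contraction.* With $s=\psi_{t_j-}$, Taylor's formula gives

$$\eta_{t_j}(g)=\eta_{t_j-}\big(g-\gamma_s'(g)z_s\big)+O(\chi_j^2[g]_k). \tag{4.9}$$

By (4.1), we can choose $L$ so that $[U_{s-\omega L,s}(g-\gamma'_s(g)z_s)]_k\le[g]_k/4$. Combining (4.7)–(4.9),
$$\|\eta_{t_j}\|_k\le\tfrac14\|\eta_{t_{j-1}}\|_k+C\xi_j+C\big(\|\eta_{t_{j-1}}\|_k+\xi_j\big)^{3/2}.$$
On $\Omega_0$ and for large $N$, induction gives $\|\eta_{t_j}\|_k\le C\sum_{i\le j}2^{i-j}\xi_i$. As $\|\eta\|_k$ is always bounded, assertion 2 follows.

*Phase increments.* Apply (4.7) with $g_v=z_{\psi_v}$, which is bounded in $\mathcal C^{k+1}$. The quadratic term is $O_*(1/N)$.

The initial term is $O_*(N^{-1/2})$ for $j=1$. For $j\ge2$ it is $O_*(1/N)$, by (4.9) with $g=z_s$ and the bound $[z_{s+\chi}-z_s]_k\le C|\chi|$.

By (4.6), the integrand of the martingale term is $N^{-1}(\zeta+O_*(N^{-1/2}))$. This term thus differs from $N^{-1/2}\mathsf m_j$ by $O(1/N)$ in $L^2$. The complement of $\Omega_0$ is negligible by Hölder's inequality. This proves assertion 3. ∎

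### 4.3. Averaging in the reduced model

Here $(\psi,a)$ is the Markov process of the reduced model. Put $\varsigma=\sigma/\sqrt N$ and $\phi_t=\psi_t-\omega t=\psi_0+\varsigma W_t$. The next two lemmas hold uniformly in the initial state, hence also conditionally on the past.

**Lemma 4.3.** *Let $F(s,a)$ be bounded and uniformly Lipschitz in $s$, and put $\bar F(s)=\int Fq\,da$. For $t\le N$ and a deterministic function $K$,*

$$\int_0^tK(v)\big[F(\psi_v,a_v)-\bar F(\psi_v)\big]dv=O_*\big(\sqrt t\,\sup|K|\big),$$

$$\int_0^tK(v)\big[F(\psi_v,a_v)-\mathcal M(F)\big]dv=O_*\big(\sqrt t\,(\sup|K|+\operatorname{Var}K)\big),$$

*where $\operatorname{Var}K$ is the total variation of $K$.*

**Proof.** We may assume $t\ge1$. Given $W$, two age processes coalesce at rate at least $f_-$. The Doob martingale of $\int KF$ along integer times, given $W$, therefore has increments bounded by $C\sup|K|$. By Burkholder's inequality, it remains to treat the conditional mean.

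Fix $v$. Compare $a$ with the age process started from $q(\psi_v-\omega v,\cdot)$ whose rate at time $w\le v$ is $\lambda(\psi_v-\omega(v-w),\cdot)$. The latter has density $q(\psi_v,\cdot)$ at time $v$. The two processes separate at rate at most $C\varsigma|W_v-W_w|$, so

$$\big|\mathbb E[F(\psi_v,a_v)\mid W]-\bar F(\psi_v)\big|\le Ce^{-f_-v}+C\varsigma\int_0^ve^{-f_-(v-w)}|W_v-W_w|\,dw .$$

The integral of this bound is $O_*(1+t/\sqrt N)=O_*(\sqrt t)$. This proves the first estimate.

The function $\bar F$ is Lipschitz, so the integral of $\bar F(\psi_v)$ over a time $1/\omega$ is $\mathcal M(F)/\omega+O_*(\varsigma)$. This gives the second estimate for $K=1$, and integration by parts gives it in general. ∎

**Lemma 4.4.** *Let $1\le\ell\le\sqrt N$, and suppose that $|n'\omega-nw|\ge c>0$ for all integers $n'\ne n$. With $\operatorname{sinc}x=\sin x/x$,*

$$F_{j,n}(w)=\hat r_n\operatorname{sinc}\big(\pi n(\omega-w)\ell\big)\,e^{2\pi in[\phi_{j\ell}+(\omega-w)(j+1/2)\ell]}+O_*(\ell^{-1/2}).$$

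**Proof.** Replace $dZ_t$ by $\lambda\,dt$, then $\lambda$ by $\bar\lambda(\psi_t)=r(\psi_t)$, then $\psi_t$ by $\phi_{j\ell}+\omega t$. Each replacement costs $O_*(\ell^{-1/2})$. This follows, respectively, from the Burkholder–Davis–Gundy inequality, Lemma 4.3, and $\sqrt{\ell/N}\le\ell^{-1/2}$. Now expand $r$ in its absolutely convergent Fourier series. The modes $n'\neq n$ contribute $O(1/\ell)$. ∎

## 5. Proof of the LAN property

### 5.1. Reduction to a hidden phase

Let $\mathbb Q^N_{\theta,\bar\sigma}$ be the reduced law with $\bar\sigma$ in place of $\sigma_\theta$, where $\bar\sigma$ lies in a compact subset of $(0,\infty)$. We prove that, for $1\le T\le N$,

$$\|\mathbb P^N_\theta-\mathbb Q^N_{\theta,\bar\sigma}\|_{\rm TV}^2\le C\,\Gamma\,T/N,\qquad \Gamma=1+\sqrt N(\bar\sigma-\sigma_\theta)^2. \tag{5.1}$$

Theorem 2.2 is the case $\bar\sigma=\sigma_\theta$.

**Lemma 5.1.** *Let $\psi$ be the phase of Proposition 4.2. On an extension of the probability space there is a continuous process $\bar\psi$ with $\bar\psi_0=\psi_0$ and*
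$$\sup_{t\le T}\mathbb E|\bar\psi_t-\psi_t|^2\le C\Gamma/N .$$
*Its law on $[0,T]$ has relative entropy at most $C\Gamma T/N$ with respect to the law of $\psi_0+\omega t+\bar\sigma N^{-1/2}W_t$.*

**Proof.** We use the martingale embedding theorem [12, Theorem 14.16]. It realizes a martingale with differences $\epsilon_i$ as a Brownian motion at stopping times $\tau_i$. Given the past, $\tau_i-\tau_{i-1}$ has mean $\mathbb E[\epsilon_i^2\mid\epsilon_1,\dots,\epsilon_{i-1}]$ and second moment at most $4\mathbb E[\epsilon_i^4\mid\epsilon_1,\dots,\epsilon_{i-1}]$.

Condition on the past at $t_{j-1}$, and cut $[t_{j-1},t_j]$ into $N$ equal pieces. The corresponding increments of the martingale defining $\mathsf m_j$ have fourth moments $O(N^{-2})$. Its bracket has density
$$\gamma_{\psi_v}\Big[f\int\zeta(\psi_v,\cdot,u)^2\nu(du)\Big]+O\big(\|\eta_v\|_k+1/N\big).$$
The first term is deterministic under the conditioning. It integrates to $L\sigma_\theta^2$, because $\omega L$ is an integer. After averaging over the past, we get $\mathbb E|\tau_N-L\sigma_\theta^2|\le CN^{-1/2}$.

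By Itô's isometry, the conditional law of $\mathsf m_j$ is therefore at expected squared Wasserstein-2 distance at most $CN^{-1/2}$ from $\mathcal N(0,L\sigma_\theta^2)$. Conditional quantile coupling, with independent randomization, gives
$$\mathsf m_j=\mathsf g_j+\mathsf d_j.$$
Here $\mathsf g_j\sim\mathcal N(0,L\bar\sigma^2)$ is independent of the past, and the $\mathsf d_j$ are martingale differences with $\mathbb E\,\mathsf d_j^2\le C\Gamma N^{-1/2}$.

We absorb the errors by a small drift. Put $\Psi_j=\sum_{i\le j}(\mathsf m_i+\mathsf a_i)$, $\bar\Psi_0=0$, and
$$\bar\Psi_j=\bar\Psi_{j-1}+\mathsf g_j+N^{-1/2}D_{j-1},\qquad D_j=\Psi_j-\bar\Psi_j .$$
Then $D_j=(1-N^{-1/2})D_{j-1}+\mathsf d_j+\mathsf a_j$. Orthogonality of the $\mathsf d_j$ and the triangle inequality for the $\mathsf a_j$ give $\mathbb ED_j^2\le C\Gamma$.

By the chain rule and convexity, the relative entropy of $(\psi_0,\bar\Psi)$ with respect to a uniform phase and an independent Gaussian random walk is at most
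$$\sum_{j\le\lceil T/L\rceil}\frac{\mathbb ED_{j-1}^2}{2NL\bar\sigma^2}\le\frac{C\Gamma T}N .$$
Set $\bar\psi_{t_j}=\psi_0+\omega t_j+N^{-1/2}\bar\Psi_j$, and interpolate by independent Brownian bridges of variance parameter $\bar\sigma^2/N$. This adds no entropy, and it adds $O(1/N)$ to the mean square error. ∎

**Proof of (5.1).** Consider two marked point processes with the same mark law and intensities $\lambda^i,\lambda'^i\ge f_-$, evaluated on the same past. Their relative entropy is at most
$$f_-^{-1}\sum_i\mathbb E\int(\lambda_t^i-\lambda'^i_t)^2dt.$$
We use this bound together with Pinsker's inequality.

First suppress the action of neuron $1$ on the others. For a given history of marked spikes, this changes each $X^i_t$, $i\ge2$, by at most $CN^{-1}\int_0^te^{-\alpha(t-v)}dZ^1_v$. The entropy cost is at most $CT/N$.

Neurons $2,\dots,N$ now form an autonomous system. At a total variation cost $O(1/N)$, we replace it by the projected system of Proposition 4.2. We construct $\bar\psi$ from this system by Lemma 5.1.

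Write $X_0^1=x(\psi_0,a_0)$, where $a_0$ has density $q(\psi_0,\cdot)$. For $v<0$, put $\psi_v=\psi_0+\omega v$ and $dY_v=mr(\psi_v)dv$. If neuron $1$ has age $a$ just before time $t$, then

$$X^1_{t-}-x(\bar\psi_t,a)=\int_{(t-a,t)}e^{-A(t-v)}E_t(dv),\qquad E_t(dv)=dY_v-mr\big(\bar\psi_t-\omega(t-v)\big)dv .$$

Uniformly in $a$, integration by parts bounds the norm of this difference by
$$R_t=C\sum_{n\ge0}e^{-\alpha n}\sup_{I}|E_t(I)|,$$
where $I$ ranges over the subintervals of $[t-n-1,t-n]$.

For $v\ge0$ we have $dY_v=d\widetilde Y_v+m\big(r(\psi_v)+\eta_v(f)+O(1/N)\big)dv$. Proposition 4.2 and Lemma 5.1 also give
$$\|\psi_v-\bar\psi_t+\omega(t-v)\|_{L^2}\le C(1+t-v)\sqrt{\Gamma/N}.$$
Hence $\mathbb ER_t^2\le C\Gamma/N$.

Conditionally on the autonomous system and on $\bar\psi$, we may thus replace the intensity of neuron $1$ by $\lambda(\bar\psi_t,a_{t-})$, at mean entropy cost $C\Gamma T/N$. The resulting spike train is obtained from $\bar\psi$ by the same Markov kernel as in the reduced model. The entropy bound of Lemma 5.1 completes the proof. ∎

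### 5.2. Proof of Theorem 2.3

Proposition 2.1 gives $|\sigma_{\theta_N}-\sigma|\le C/\sqrt T$. By (5.1),

$$\|\mathbb P^N_{\theta_N}-\mathbb Q^N_{\theta_N,\sigma}\|_{\rm TV}+\|\mathbb P^N_{\theta^*}-\mathbb Q^N_{\theta^*}\|_{\rm TV}\to0. \tag{5.2}$$

Until the last step we work in the reduced model at $\theta^*$.

*Step 1: a shift of the hidden phase.* Put $\rho=\varsigma\sqrt J$, so that $\kappa=\rho T/2$. Define

$$K_N(t)=\mathcal J_N^{-1/2}\,\frac{\sinh(\rho(t-T/2))}{\rho\cosh\kappa},\qquad V_N=\mathcal J_N^{-1/2}-K_N'.$$

Then $V_N(0)=V_N(T)=0$, $V_N'=-\rho^2K_N$ and $\int_0^TK_N=0$. Integration by parts gives

$$\varsigma^{-2}\int_0^TV_N^2+J\int_0^TK_N^2=\varsigma^{-2}\mathcal J_N^{-1/2}\int_0^TV_N=1, \tag{5.3}$$

$$\varsigma^{-1}\int_0^TV_N\,dW=J\int_0^TK_N(t)\,\phi_t\,dt. \tag{5.4}$$

The function $K_N$ is monotone, and

$$\sup K_N^2=\frac{\tanh^2\kappa}{JT\,(1-\kappa^{-1}\tanh\kappa)}\le\frac CT. \tag{5.5}$$

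Put $s_N(t)=h^0_NK_N(t)-\mathsf c\cdot h_N/\sqrt T$. Define a second law for $(\psi,a_0,Z)$ as follows:

- $\psi_0$ is uniform, and $\psi$ has drift $\omega+h^0_NV_N(t)$ and diffusion coefficient $\varsigma$;
- $a_0$ has density $q_{\theta_N}(\psi_0+s_N(0),\cdot)$;
- $Z$ has intensity $\lambda_{\theta_N}(\psi_t+s_N(t),a_{t-})$.

Under this law, $\psi+s_N$ starts uniformly on $\mathbb T$ and has drift $\omega_{\theta_N}$. The marginal law of $Z$ is therefore exactly $\mathbb Q^N_{\theta_N,\sigma}$.

*Step 2: the joint likelihood ratio.* Let $\Lambda_N$ be the log-likelihood ratio of the two joint laws. The ratio of the initial densities tends to one in probability. Uniformly, the ratio of the intensities is
$$1+h_N^0K_NG_0+T^{-1/2}h_N\cdot G^\perp+O(1/T),$$
where the functions are evaluated at $(\psi_t,a_{t-})$. Put

$$S^0_N=\varsigma^{-1}\int_0^TV_N\,dW+\int_0^TK_NG_0\,d\widetilde Z,\qquad S_N=T^{-1/2}\int_0^TG^\perp d\widetilde Z .$$

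The bracket of $(S^0_N,S_N)$ converges to $\operatorname{diag}(1,I^\perp)$, by Lemma 4.3, (5.3), (5.5) and $\langle G^\perp,G_0\rangle=0$. The jumps are $O(T^{-1/2})$. The martingale central limit theorem gives convergence in law to $\mathcal N(0,1)\otimes\mathcal N(0,I^\perp)$.

Girsanov's formula and a Taylor expansion of the logarithm now give

$$\Lambda_N=h^0_NS^0_N-\tfrac12(h^0_N)^2+h_N^{\mathsf T}S_N-\tfrac12h_N^{\mathsf T}I^\perp h_N+o_P(1). \tag{5.6}$$

Both $e^{\Lambda_N}$ and all its limit laws have mean one, so this sequence is uniformly integrable.

*Step 3: tracking the phase.* Take $\ell=\min(T^{3/4},\sqrt N)$, so that $\sqrt T\ll\ell\ll T$. Since $r$ has minimal period one, the map $\phi\mapsto(\hat r_ne^{2\pi in\phi})_{1\le n\le n_0}$ is a bi-Lipschitz embedding of $\mathbb T$ for some $n_0$.

For $j\ge1$, let $\hat\phi_j$ be a measurably chosen point whose image is closest to $(F_{j-1,n}(\omega))_{n\le n_0}$. By Lemma 4.4, its distance to $\phi_{j\ell}$ in $\mathbb T$ is $O_*(\ell^{-1/2})$. Choose real representatives with $\hat\phi_1\in[0,1)$ and $|\hat\phi_{j+1}-\hat\phi_j|\le1/2$. Put $\hat\phi(t)=\hat\phi_j$ on $(j\ell,(j+1)\ell]$, and $\hat\phi(t)=\hat\phi_1$ on $[0,\ell]$.

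On the $j$-th window, let $e_t$ be $\phi_t-\hat\phi_j$ minus the integer nearest to $\phi_{j\ell}-\hat\phi_j$. On $[0,\ell]$, use this definition with $j=1$. Then $e_t=O_*(\ell^{-1/2})$. By a union bound, the subtracted integer is the same for all windows, except with probability $O(T/\ell^2)\to0$. Since $\int K_N=0$, outside this event

$$\int_0^TK_N\,(e_t+\hat\phi(t))\,dt=\int_0^TK_N\,\phi_t\,dt. \tag{5.7}$$

*Step 4: the scores are observable.* For a function $g(s,a)$, write $\hat g_t=g(\omega t+\hat\phi(t),a_{t-})$. For $t>\ell$, this process is predictable. It is a function of $Z$ unless $Z_\ell=0$, which has probability at most $e^{-f_-\ell}$.

Let $(K,g)$ be either $(K_N,G_0)$ or $(T^{-1/2},G^\perp)$. We claim that

$$\int_\ell^TK\hat g\,(dZ-\hat\lambda\,dt)=\int_0^TKg\,d\widetilde Z+\langle g,G_0\rangle\int_0^TKe_t\,dt+o_P(1). \tag{5.8}$$

The left side equals $\int_\ell^TK\hat g\,d\widetilde Z+\int_\ell^TK\hat g(\lambda-\hat\lambda)dt$. Replacing $\hat g$ by $g$ in the first integral costs $O(\ell^{-1/2})$ in $L^2$. The second integral is
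$$\int_\ell^TKg\,\partial_s\lambda\,e_t\,dt+O_*(\sqrt T/\ell).$$

We next replace $g\,\partial_s\lambda$ by its mean $\langle g,G_0\rangle$. On the $j$-th window, put
$$\Xi_t=\int_{j\ell}^tK\,\big(g\,\partial_s\lambda-\langle g,G_0\rangle\big)dv .$$
Lemma 4.3 gives $\Xi_t=O_*(\sqrt{\ell/T})$. Since $de_t=\varsigma\,dW_t$ inside the window,
$$\int_{j\ell}^te\,d\Xi=e_t\Xi_t-\varsigma\int_{j\ell}^t\Xi\,dW .$$
Both terms are $O(T^{-1/2})$ in $L^2$, because $\varsigma\ell\le\sigma$. Summing over the windows gives $O(\sqrt T/\ell)\to0$.

Finally, the interval $[0,\ell]$ contributes $O_P(\sqrt{\ell/T})$ to the right side of (5.8). This proves the claim.

Define, with value $0$ if $Z_\ell=0$,

$$\Delta^0_N=\int_\ell^TK_N\hat G_0\,(dZ-\hat\lambda\,dt)+J\int_0^TK_N\hat\phi\,dt,\qquad \Delta_N=\frac1{\sqrt T}\int_\ell^T\hat G^\perp(dZ-\hat\lambda\,dt).$$

These are functions of $Z$ and do not depend on $\theta_N$. By (5.4), (5.7) and (5.8),
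$$(\Delta^0_N,\Delta_N)=(S^0_N,S_N)+o_P(1).$$

*Step 5: return to the network.* Let $\hat\Lambda_N$ be the right side of (2.6) without its remainder. By (5.6) and Step 4, $\Lambda_N-\hat\Lambda_N\to0$ in probability. Uniform integrability gives
$$\lim_{R\to\infty}\limsup_N\mathbb E\big|e^{\Lambda_N}-e^{\hat\Lambda_N}\wedge R\big|=0 .$$
Taking the marginal laws of $Z$ and using (5.2), we obtain
$$\lim_{R\to\infty}\limsup_N\big\|\mathbb P^N_{\theta_N}-(e^{\hat\Lambda_N}\wedge R)\,\mathbb P^N_{\theta^*}\big\|_{\rm TV}=0 .$$
By (5.2) again, $(\Delta^0_N,\Delta_N)$ has the announced limit under $\mathbb P^N_{\theta^*}$. In particular $\hat\Lambda_N$ is tight, and (2.6) follows. ∎

## 6. Cycle counting estimator

### 6.1. Limit distribution and optimality

**Proof of Theorem 2.5.** By Theorem 2.2, we may work in the reduced model at $\theta_N$. Write $\omega=\omega_{\theta_N}$. The condition $n\omega_+<(n+1)\omega_-$ makes Lemma 4.4 applicable uniformly in $w\in[\omega_-,\omega_+]$.

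Apply the lemma with $j=0$. By a union bound with high moments, the remainder tends to zero in probability uniformly over the $O(N)$ grid points. The grid has mesh $o(1/\ell)$, and $|\operatorname{sinc}|$ has a well separated maximum at $0$. Hence $\ell(\tilde\omega-\omega)\to0$ in probability.

Since $\tilde\omega$ is known at time $\ell$, the lemma applies conditionally with $w=\tilde\omega$ for each $j\ge1$. With probability tending to one, for all $1\le j\le j^*$, the argument of $F_{j,n}(\tilde\omega)/\hat r_n$ equals
$$2\pi n\big[\phi_{j\ell}+(\omega-\tilde\omega)(j+\tfrac12)\ell+\epsilon_j\big]\pmod{2\pi}.$$
Here $\max_j|\epsilon_j|\to0$ in probability, and $\epsilon_1,\epsilon_{j^*}=O_P(N^{-1/4})$.

We also have $\max_j|\phi_{(j+1)\ell}-\phi_{j\ell}|\to0$ in probability. The principal arguments in the definition of $\hat\omega_N$ are therefore the differences of the displayed expressions, and their sum telescopes:

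$$\hat\omega_N-\omega=\frac{\sigma_{\theta_N}N^{-1/2}(W_{j^*\ell}-W_\ell)+O_P(N^{-1/4})}{(j^*-1)\ell}.$$

Now $(j^*-1)\ell\sim T$ and $N^{-1/4}\ll\sqrt{T/N}$, which gives the limit law. It holds along every sequence $\theta_N\to\theta^*$, and $\mathcal J_N\sim NT/\sigma^2$. The bound of Corollary 2.4 is thus attained. The last assertion follows from the delta method. ∎

### 6.2. Comparison with complete observation

**Proof of Theorem 2.6.** Differentiate $\omega\partial_s\gamma_s(g)=\gamma_s(\mathcal A_sg)$ in $\theta$:
$$\dot\omega\,\gamma'_s(g)+\omega\,\partial_s\dot\gamma_s(g)=\dot\gamma_s(\mathcal L_sg)+\gamma_s\big[\dot f\,(g(0)-g)\big]+\gamma_s(\dot f)\,\gamma_s(m\cdot\nabla g).$$
Take $g=z_s$ and integrate over a period. The terms in $\dot\gamma$ cancel, because $\omega\partial_sz_s=-\mathcal L_sz_s$. This leaves $\dot\omega=\int(\dot f/f)\zeta\,d\mathsf S$.

Apply Proposition 4.2 with $N'=N$. On each step the phase runs through a whole number of periods, so
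$$\frac{\mathcal I^{\rm all}_N}{NT}=\int(\dot f/f)^{\otimes2}d\mathsf S+O\big(T^{-1}+N^{-1/2}\big).$$
Together with $\mathcal J_N\sim NT/\sigma^2$, this gives the limit $\mathsf e$. It is positive because $\dot\omega\ne0$, and at most one by the Cauchy–Schwarz inequality. ∎
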